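\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[tbtags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{\bf\large On the Solvability of the Inverse Flow Matching Problem:\\ Gaussian Velocity Fields and Reflection Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\vspace{-10mm}\begin{abstract}
The input of the inverse flow matching (FM) problem is a velocity field and a source distribution. This note asks for which sources a solution exists when the field comes from a nondegenerate Gaussian plan. The source must be invariant under a compact group, defined by the monodromy of the flow in complex time. Under a generic condition on the field, this invariance is also sufficient up to adding isotropic noise, and the groups that occur are exactly the products of orthogonal groups and finite reflection groups. Almost every field accepts only elliptical sources, yet every finite Coxeter group occurs.
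\end{abstract}

\vspace{2mm}This note concerns the existence of solutions to the inverse problem of flow matching (FM~\cite{liu}). Following Korotin and Pammer \cite{kp}, we work in the class $\mathcal{P}_{\rm exp}(\R^D)$ of distributions $\mu$ such that
$$\int e^{\lambda|x|}\,d\mu(x)<\infty\quad\text{for some }\lambda>0.$$
For the velocity field of any nondegenerate Gaussian plan, we determine up to isotropic noise the sources for which a solution exists.

Recall the \underline{\textbf{forward and inverse problems}}. A plan $\pi$ is the law of a pair $(X_0,X_1)$ with both marginals in $\mathcal{P}_{\rm exp}(\R^D)$, and its source is the law of $X_0$. Put $W=X_1-X_0$ and $X_t=X_0+tW$. FM assigns to $\pi$ the field
$$v^\pi_t(x)=\E[W\,|\,X_t=x],\qquad t\in[0,1].$$
The inverse problem starts from a field and a source and asks for a plan that produces them.

Earlier work is about uniqueness. It holds for $D=1$ and within the Gaussian class \cite{kp}. Zhang and Zheng \cite{zz} showed that a Gaussian plan with a full-rank marginal is the only solution exactly when its covariance has rank at most $D+1$; non-uniqueness for the independent plan also appears in \cite[Appendix A.2]{zhang}. In these results the source is that of the plan which produced the field, so a solution exists by assumption. A trained model, however, stores only the field and can be started from any distribution. We ask when the resulting flow still comes from FM. Call $\mu$ an \underline{\textbf{admissible source}} for $v$ if some plan with source $\mu$ satisfies $\E[W|X_t]=v_t(X_t)$ almost surely for every $t\in[0,1]$.

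We consider \underline{\textbf{Gaussian fields}}, i.e., fields of Gaussian plans with positive definite covariance. They include every FM field that is affine in $x$ and comes from a plan with positive definite covariance, because an affine regression depends only on the first two moments. The closest classical results say that linearity of \emph{all} regressions between linear functionals forces elliptical symmetry \cite{eaton,hardin}. Here only a one-parameter family of regressions is linear, and the answer turns out to depend on the family.

Center the Gaussian vectors $X_0,X_1$ and apply one linear map to both so that $X_0\sim\mathcal N(0,I)$. Nothing is lost, since the same change can be applied to every plan. Let $C\succ0$ be the covariance of $(X_0,W)$. Then
$$v_t(x)=A_tx,\qquad A_t=M_t\Sigma_t^{-1},\qquad M_t=\E[WX_t^\top],\qquad \Sigma_t=\E[X_tX_t^\top].$$
The flow of $v$ is the matrix $T_t$ with $\dot T_t=A_tT_t$ and $T_0=I$. From $\dot\Sigma_t=M_t+M_t^\top$ we get $T_tT_t^\top=\Sigma_t$.

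We now pass to \underline{\textbf{complex time}}. Below, $\xi\cdot\eta$ is the bilinear product, $|\cdot|$ is the Hermitian norm, and $c$ denotes positive constants. The polynomial $\det\Sigma_t$ has degree $2D$ and no real zeros. Let $Z\subset\C$ be its zero set. The matrix $T_t$ continues analytically along every path in $\C\setminus Z$. Since $A_t=I/t+O(t^{-2})$, each branch of $T_t/t$ is holomorphic and invertible at $\infty$. Continuation along a loop based at $0$ turns $T_t$ into $T_tg$, where $gg^\top=I$. These matrices $g$ form the monodromy group $G\subset O(D,\C)$. Let $\mathcal G$ be its Zariski closure. The \emph{symmetry group} of the field is the compact group of real matrices
$$K:=\mathcal G\cap O(D).$$

We recall the standard reason why $K$ is Zariski dense in $\mathcal G$. Conjugate loops have conjugate monodromy, so $\mathcal G$ is stable under $g\mapsto g^*=\bar g^{-1}$. Let $g=ue^H$ be the polar decomposition of $g\in\mathcal G$. Then $e^{2nH}=(g^*g)^n\in\mathcal G$ for all $n\in\mathbb Z$. A finite sum of exponentials with real exponents that vanishes on $2\mathbb Z$ is zero, so $e^{zH}\in\mathcal G$ for all $z\in\C$. A unitary orthogonal matrix is real, and therefore
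\begin{equation}\label{polar}
ue^{isH}\in K\qquad\text{for all }s\in\R.
\end{equation}
Any polynomial vanishing on these matrices also vanishes at $g=ue^H$.

It is convenient to describe a plan by $\Phi(a,b)=\E\,e^{a\cdot X_0+b\cdot W}$, which is holomorphic in a tube $\Omega_\delta=\{\zeta=(a,b)\in\C^{2D}:|\re\zeta|<\delta\}$. The plan has field $v$ if and only if $\E[(W-A_tX_t)e^{\xi\cdot X_t}]=0$ for all imaginary $\xi$. By analyticity, this is equivalent to
\begin{equation}\label{main}
(\nabla_b\Phi)(\xi,t\xi)=A_t\nabla_\xi\big[\Phi(\xi,t\xi)\big]\qquad\text{for }t\in[0,1]\text{ and small }\xi.
\end{equation}
The solutions of \eqref{main} near the origin are closed under products, quotients and taking homogeneous parts. The Gaussian plan shows that $Q(\zeta)=\zeta\cdot C\zeta$ is a solution, and hence so is every analytic function of $Q$.

\begin{theorem}[On the Symmetry of Admissible Sources]\label{necessity}
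For every Gaussian field, all admissible sources are $K$-invariant, and $K$ fixes no nonzero vector.
\end{theorem}

\begin{proof}
Let $\Phi=\sum_k\Phi_k$ be a solution of \eqref{main}, split into homogeneous parts, and put $P_k(\xi)=\Phi_k(\xi,0)$. Taking the product of \eqref{main} with $\xi$ shows that $q(t,\xi)=\Phi_k(\xi,t\xi)$ satisfies
\begin{equation}\label{transport}
\partial_tq=\xi\cdot A_t\nabla_\xi q.
\end{equation}
This equation says that $q(t,T_t^{-\top}\eta)$ does not depend on $t$. Together with \eqref{main}, it gives
\begin{equation}\label{jetk}
\Phi_k(\xi,t\xi)=P_k(T_t^\top\xi),\qquad (\nabla_b\Phi_k)(\xi,t\xi)=\dot T_t\nabla P_k(T_t^\top\xi).
\end{equation}
The left sides are polynomials in $t$. Continuing the first identity along a loop, we obtain $P_k(g^\top\xi)=P_k(\xi)$ for $g\in G$, hence for $g\in K$. If $\Phi$ comes from a plan, then $\sum_kP_k$ is the Laplace transform of its source, so the source is $K$-invariant.

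For the second claim, let $T_\pm$ be the limits of $T_t/t$ as $t\to\pm\infty$ along the real axis. They are values at $\infty$ of two branches, so $T_-=T_+g$ with $g\in G$. A nonzero vector fixed by $K$ is fixed by $G$, and then $T_+-T_-$ is singular. Choose a real $\ell\ne0$ with $T_+^\top\ell=T_-^\top\ell=:w$, and put $\phi(t)=T_t^\top\ell$. Then $|\phi(t)|^2=\Var(\ell\cdot X_t)$ and $|w|^2=\Var(\ell\cdot W)$. The triangle inequality in $L^2$ gives
$$|\phi(t)|+|\phi(-t)|\ge2t|w|.$$
As in the cost inequality of \cite{liu}, we have $|\dot\phi(t)|^2=\Var\E[\ell\cdot W|X_t]<|w|^2$, with strict inequality because $C\succ0$. Thus $|\phi(t)-\phi(-t)|\le2t|w|-c$ for $t\ge1$. But $\phi(\pm t)=\pm tw+O(1)$ implies $|\phi(t)|+|\phi(-t)|-|\phi(t)-\phi(-t)|\to0$, a contradiction.
\end{proof}

As an \underline{\textbf{example}}, take $\Sigma_1=I$ and an antisymmetric cross-covariance $S=\E[X_0X_1^\top]$ with $\|S\|<1$. It was observed in \cite{kp} that the laws of $X_t$ do not depend on such an $S$. With $\sigma_t^2=(1-t)^2+t^2$, we find
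$$A_t=\sigma_t^{-2}\big((2t-1)I-S\big),\qquad T_t=\sigma_t\exp\Big(-S\int_0^t\sigma_s^{-2}\,ds\Big),$$
so $G$ is generated by $-e^{\pi S}$. For $D=2$ and $S=\left(\begin{smallmatrix}0&-\kappa\\ \kappa&0\end{smallmatrix}\right)$, this is the rotation by $\pi(1+\kappa)$. An admissible source must be centrally symmetric if $\kappa=0$, must have threefold symmetry if $\kappa=1/3$, and must be isotropic if $\kappa$ is irrational.

Call a Gaussian field \emph{tame} if there is $\beta<1$ such that every branch of $\dot T_t$ is $O(|t-z|^{-\beta})$ as $t\to z\in Z$ with bounded argument. Then each branch of $T_t$ has a limit at $z$, and a turn around $z$ does not change this limit. The example is tame, since its local exponents are the eigenvalues of $(I\pm iS)/2$, which lie in $(0,1)$. Independent plans also give tame fields. For them $T_t=((1-t)^2I+t^2\Sigma_1)^{1/2}$, and $K$ consists of the sign changes on the eigenspaces of $\Sigma_1$.

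Call the field \emph{simple} if all zeros of $\det\Sigma_t$ are simple. This holds for all $C$ outside a proper algebraic subset. At a simple zero $z$, the matrix $A_t$ has a simple pole whose residue $\varrho$ has rank one. Its trace is $1/2$, because $\operatorname{tr}A_t=\frac12\partial_t\log\det\Sigma_t$. So $\varrho$ is diagonalizable with eigenvalues $\frac12,0,\dots,0$. No two of them differ by a nonzero integer, so $T_t=U(t)(t-z)^\varrho T'$ with $U$ holomorphic and $T'$ constant \cite[Chapter 4]{cl}. Hence \emph{a simple field is tame, and its group $G$ is generated by involutions $g$ with $\rank(g-I)=1$.}

We turn to the \underline{\textbf{converse}}. Symmetry alone cannot give a nonnegative plan. For $D=1$, the source $\frac12(\delta_{-1}+\delta_1)$ would force $(X_0+tW)^2=\Sigma_t$ by \eqref{jetk}, although $\Sigma_t$ is not a square. Isotropic noise removes this obstacle. Let $h_R$ be the probability density on $\R^{2D}$ proportional to $\exp(-\sqrt{1+|y|^2/R^2})$, and let $\nu_R\in\mathcal P_{\rm exp}(\R^D)$ be the law of its first $D$ coordinates. Near the origin, the Laplace transform of $h_R$ has the form $\Lambda_R(\zeta\cdot\zeta)$ with $\Lambda_R$ analytic.

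\begin{theorem}[On the Solvability of the Inverse FM Problem for a Gaussian Field]\label{sufficiency}
Let $v$ be a Gaussian field. Let $\mu\in\mathcal P_{\rm exp}(\R^D)$ and $P_k(\xi)=\frac1{k!}\int(\xi\cdot x)^k\,d\mu(x)$. The following are equivalent:
\begin{enumerate}
\item[\rm(a)] $\mu*\nu_R$ is admissible for some $R>0$;
\item[\rm(b)] $\mu*\nu_R$ is admissible for all large $R$;
\item[\rm(c)] $\dot T_t\nabla P_k(T_t^\top\xi)$ is a polynomial in $t$ for all $k$ and $\xi$.
\end{enumerate}
If $v$ is tame, they hold if and only if $\mu$ is $K$-invariant.
\end{theorem}

\begin{proof}
Clearly (b) implies (a). If $\Phi$ describes a plan as in (a), then $\Phi/\Lambda_R(Q)$ solves \eqref{main}. At $(\xi,0)$ it equals the Laplace transform $L=\sum_kP_k$ of $\mu$. So (c) follows from \eqref{jetk}.

For fixed $k\ge1$, write $q(t,\xi)=P_k(T_t^\top\xi)$ and $m(t,\xi)=\dot T_t\nabla P_k(T_t^\top\xi)$, so that $\partial_tq=\xi\cdot m$. Under (c), $q$ is a polynomial in $t$, and $\mu$ is $K$-invariant as in Theorem~\ref{necessity}. Conversely, let $\mu$ be $K$-invariant. By Zariski density $P_k$ is $G$-invariant, so $m$ is single-valued on $\C\setminus Z$. If $v$ is tame, the singularities of $m$ are removable. As $m$ grows polynomially, (c) holds.

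It remains to derive (b) from (c). We first construct a function $\Phi$, holomorphic and of polynomial growth in a tube, such that near the origin
\begin{equation}\label{jet}
\Phi(\xi,t\xi)=L(T_t^\top\xi),\qquad(\nabla_b\Phi)(\xi,t\xi)=\dot T_t\nabla L(T_t^\top\xi).
\end{equation}
These conditions imply \eqref{main}. They prescribe $\Phi$ and its full gradient on the cone $V=\{(a,b)\in\C^{2D}:a\wedge b=0\}$. Steps 1--3 are an extension with bounds of the kind introduced by Ehrenpreis \cite{ehrenpreis}.

\emph{Step 1: extension near the origin.} Fix a branch with $T_t=tT_++O(1)$ and $\dot T_t\to T_+$ at infinity. It shows that
$$q=\sum_{j=0}^kt^jq_j(\xi),\qquad m=\sum_{j=1}^kt^{j-1}m_j(\xi),\qquad m_k=\nabla q_k.$$
Put $r_j=m_j-\frac jk\nabla q_j$. Then $r_k=0$, and $\xi\cdot r_j(\xi)=0$ because $\xi\cdot m_j=jq_j$. Let square brackets denote the symmetric multilinear map associated with a homogeneous polynomial, with exponents indicating repeated arguments. Define
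$$\Phi_k(a,b)=\sum_{j=0}^kq_j[a^{k-j},b^j]+\sum_{j=1}^{k-1}\frac{k-1}{k-j}\;b\cdot r_j[a^{k-j},b^{j-1}].$$
At $(\xi,t\xi)$, the first sum equals $q$ and has $b$-gradient $\sum_jt^{j-1}\frac jk\nabla q_j$, while the second sum vanishes. Differentiating $\xi\cdot r_j(\xi)=0$ in a direction $\eta$ gives $(k-1)\,\xi\cdot r_j[\xi^{k-2},\eta]=-\eta\cdot r_j(\xi)$. Hence the $j$th term of the second sum has $b$-gradient
$$\frac{k-1}{k-j}\Big(1-\frac{j-1}{k-1}\Big)t^{j-1}r_j(\xi)=t^{j-1}r_j(\xi),$$
and $\Phi_k$ satisfies \eqref{jetk}.

The exponential moment gives $|P_k(\xi)|\le c^k|\xi|^k$. Cauchy's estimates on one large circle in $t$ give bounds of the same type for $q_j$ and $r_j$. Passing to multilinear maps costs a factor of at most $e^k$. So $|\Phi_k(\zeta)|\le c^k|\zeta|^k$, and $\Phi^0=1+\sum_{k\ge1}\Phi_k$ is holomorphic and bounded in a ball $|\zeta|<\varepsilon$.

From now on we use \eqref{jet} only for $t$ near $\R\cup\{\infty\}$. We take $T_t$ near $t\in[-1,1]$, and $\tilde T_s=sT_{1/s}$, continued from $s=1$, near $s\in[-1,1]$. At $t=-1$ the two branches differ by a real element of $G$, which preserves $\mu$. So \eqref{jet} is unambiguous. For small $\varepsilon$, it is satisfied by $\Phi^0$.

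\emph{Step 2: local extensions.} We claim that there is $\rho\in(0,\varepsilon/4)$ with the following property. On each ball $B(w,\rho)$ with $w\in i\R^{2D}$ there is a holomorphic function $\Phi^w$, bounded uniformly in $w$, and any two of these functions agree to first order at the common points of their domains in $V$.

For $|w|\le\varepsilon/2$, take $\Phi^0$. For other $w$, take $0$ if the ball misses $V$. The distance from the matrix $(a,b)$ to $V$ is its second singular value (zero if $D=1$), and for an imaginary matrix it is attained at an imaginary point. So each remaining ball lies in $B(\zeta^0,2\rho)$, where $\zeta^0=(a^0,b^0)\in V$ is imaginary and $|\zeta^0|\ge\varepsilon/4$.

Suppose that $a^0_l$ is a coordinate of $\zeta^0$ of largest modulus. Then $b^0=t_0a^0$ with $t_0\in[-1,1]$. On $B(\zeta^0,2\rho)$ put $t=b_l/a_l$ and
$$\Phi^w(a,b)=L(T_t^\top a)+(b-ta)\cdot\dot T_t\nabla L(T_t^\top a).$$
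We have $t-t_0=O(\rho/|\zeta^0|)$. Hence $b-ta=O(\rho)$, and $T_t^\top a$ is within $O(\rho)$ of the imaginary vector $T_{t_0}^\top a^0$. Since $L$ and $\nabla L$ are bounded in a tube, $\Phi^w$ is holomorphic and uniformly bounded for small $\rho$. On $V$ we have $b=ta$, and the terms containing $dt$ in $d\Phi^w$ cancel. So \eqref{jet} holds. If the largest coordinate is $b^0_l$, exchange the roles of $a$ and $b$ and use $\tilde T_s$ with $s=a_l/b_l$. This again gives \eqref{jet}, because $\tilde T_s-s\,\partial_s\tilde T_s=\dot T_{1/s}$. The claim follows.

\emph{Step 3: gluing.} Put $\delta=\rho/8$ and let $w$ run over a fine lattice in $i\R^{2D}$. Let $\chi_w$ be a partition of unity formed by translates of one smooth function of $\im\zeta$, with $\chi_w$ supported where $|\im(\zeta-w)|<\delta$. The function $\Psi=\sum_w\chi_w\Phi^w$ is smooth and bounded on $\Omega_\delta$, and equals $\Phi^0$ near the origin. If $D=1$, then $V=\C^2$, so $\Psi$ is holomorphic and we take $\Phi=\Psi$.

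Let $D\ge2$, and let $d(\zeta)$ be the distance to $V$. Locally $\bar\partial\Psi=\sum_w(\Phi^w-\Phi^{w'})\,\bar\partial\chi_w$ for a fixed $w'$. So Step 2 and Cauchy's estimates give $|\bar\partial\Psi|\le c\,d^2$. We use H\"ormander's theorem \cite[Theorem 4.4.2]{hormander}: if $\varphi$ is plurisubharmonic on a pseudoconvex domain and $\omega$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\omega|^2e^{-\varphi}<\infty$, then $\bar\partial u=\omega$ has a solution with $\int|u|^2e^{-\varphi}(1+|\zeta|^2)^{-2}<\infty$. Apply it on $\Omega_\delta$ with
$$\omega=\bar\partial\Psi,\qquad\varphi=2D\log|a\wedge b|+n\log(1+|\zeta|^2).$$
Here $|a\wedge b|$ is the product of the two singular values, so it is comparable to $|\zeta|\,d(\zeta)$. Away from the origin, $V$ is a smooth cone of real codimension $2D-2$. Hence $d^{\,4-2D}$ is integrable on the unit sphere, and the hypothesis holds for large $n$.

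The function $\Phi=\Psi-u$ is holomorphic. It grows polynomially in $\Omega_{\delta/2}$ by the mean value inequality. Near the origin $u$ is holomorphic, and $d^{\,2-2D}$ is not locally integrable along $V\setminus\{0\}$. So the finiteness of the weighted norm forces $u$ and $\nabla u$ to vanish on $V$ there. Thus $\Phi$ satisfies \eqref{jet} near the origin. For any $D$, after averaging $\Phi$ with $\overline{\Phi(\bar\zeta)}$, we may assume that it is real for real $\zeta$.

\emph{Step 4: positivity.} Choose linear coordinates on $\R^{2D}$ in which $Q(\zeta)=\zeta\cdot\zeta$. In a thin tube, $\re(1-Q)\ge\frac12+|\im\zeta|^2$. So for large $n$ the function $\Phi/(1-Q)^n$ is integrable over $\alpha+i\R^{2D}$, uniformly in small real $\alpha$. By Fourier inversion and a shift of the contour, it is the Laplace transform of a real function $\psi$ with $\int\psi=1$ and $|\psi(y)|\le ce^{-\delta'|y|}$ for some $\delta'>0$. Put
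$$f_R=\psi*(1-\Delta)^nh_R.$$
The function $\log h_R$ is $1/R$-Lipschitz, and $|\partial^\gamma h_R|\le c_\gamma R^{-|\gamma|}h_R$. Therefore
$$\sup_y\Big|\frac{f_R(y)}{h_R(y)}-1\Big|\le\int|\psi(x)|\big(e^{|x|/R}-1+cR^{-2}e^{|x|/R}\big)\,dx\longrightarrow0\quad\text{as }R\to\infty.$$
For large $R$, $f_R$ is thus a positive probability density with an exponential moment. Take it as the law of $(X_0,W)$. Its Laplace transform $\Phi\,\Lambda_R(Q)$ solves \eqref{main}. In the original coordinates, it equals $L(\xi)\Lambda_R(\xi\cdot\xi)$ at $(\xi,0)$. So this plan has field $v$ and source $\mu*\nu_R$.
\end{proof}

It remains to see \underline{\textbf{which groups occur}}. We prescribe the monodromy and look for a Gaussian plan. The first half of the next proof is the usual solution of a Riemann--Hilbert problem with unitary monodromy, in the manner of \cite{deligne,ms}; Fuchsian systems with reflection monodromy are also familiar from Frobenius manifolds \cite{dubrovin}. What has to be added is that the solution comes from a \emph{positive definite} covariance. Our argument for this is modelled on the positivity of half-plane capacity \cite[Section 3.4]{lawler}.

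\begin{theorem}[On Gaussian Plans with Prescribed Monodromy]\label{realization}
Let $g_1,\dots,g_n\in O(D)\setminus\{I\}$ satisfy
\begin{equation}\label{direct}
\R^D=\ran(g_1-I)\oplus\dots\oplus\ran(g_n-I),
\end{equation}
where the sum need not be orthogonal. Then there is a tame Gaussian field whose monodromy group $G$ is generated by $g_1,\dots,g_n$. If all $g_j$ are reflections, the field can be chosen simple.
\end{theorem}

\begin{proof}
Put $d_j=\rank(g_j-I)$. Let $\mathcal U$ be $\C$ with the rays $\{j+iy:|y|\ge1\}$, $j=1,\dots,n$, removed. Consider holomorphic functions $f:\mathcal U\to\C^D$ that continue across the open rays from both sides, with $f_{\rm right}=g_jf_{\rm left}$ on both rays over $j$. For large $|t|$, multiply $f$ by $g_n\cdots g_{j+1}$ in the region that has exactly the rays over $j+1,\dots,n$ to its right. This removes the jumps and gives a single-valued function $f^\infty$ near $\infty$.

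The local functions of this kind that are bounded at the points $j\pm i$ and at $\infty$ are the sections of a holomorphic vector bundle $\mathcal E$ of rank $D$ on the Riemann sphere. At $z=j\pm i$ it has the frame $(t-z)^{\alpha_l}e_l$. Here the $e_l$ are eigenvectors of the local monodromy $g_j^{\pm1}$, with eigenvalues $e^{2\pi i\alpha_l}$ and $\alpha_l\in[0,1)$. Since $g_j$ is real, the nonzero $\alpha_l$ are symmetric about $\frac12$, so $\sum_l\alpha_l=d_j/2$. The squared determinant of a meromorphic frame is a rational function. Counting its zeros and poles gives $\deg\mathcal E=-\sum_jd_j=-D$.

If $f$ is a global section, then $|f|^2$ is single-valued, bounded and subharmonic, hence constant. So $f$ is a constant vector fixed by every $g_j$, and $f=0$ by \eqref{direct}. Every holomorphic bundle on the sphere is a sum of line bundles $\mathcal O(k_l)$ \cite{grothendieck}. For $\mathcal E$, all $k_l$ are negative and their sum is $-D$, so all equal $-1$. Allowing a simple pole at $\infty$ therefore makes the bundle trivial. Thus there is a unique matrix $F(t)$ whose columns are sections over $\C$ and for which
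$$F^\infty(t)=tI+B+N/t+O(t^{-2})$$
with some matrices $B,N$. Its columns form a frame of $\mathcal E$ over $\C$. By uniqueness $F(\bar t)=\overline{F(t)}$, so $F$ is real on $\R$ and all coefficients of $F^\infty$ are real.

The matrices $F^\top F$ and $\dot F^\top F$ have no jumps. The local frames show that $\dot F=O(|t-z|^{-\beta})$ at $z=j\pm i$ with $\beta<1$, so both matrices are entire. The expansion at infinity gives
\begin{equation}\label{moments}
\dot F^\top F=tI+B,\qquad F^\top F=(tI+B)^\top(tI+B)+N+N^\top.
\end{equation}

We claim that $N+N^\top\succ0$. Fix a real unit vector $\xi$, and put $y=\im t$ and $u(t)=\im(F(t)\xi)$. The $g_j$ are real and orthogonal, so $|u|$ is single-valued, continuous and subharmonic in the upper half-plane. Hence $h=y-|u|$ is superharmonic. It vanishes on $\R$, and at infinity
\begin{equation}\label{capacity}
h(t)=\frac y{|t|^2}\big(\xi\cdot N\xi+O(|t|^{-1})\big).
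\end{equation}
By the minimum principle, $h\ge0$. Suppose that $h\equiv0$, and write $u=ye$ with $|e|=1$. Applying the Laplacian to $|u|^2=y^2$ gives $1=|\nabla u|^2=1+y^2|\nabla e|^2$. Then $e$ is a constant vector fixed by every $g_j$, which is impossible. So $h>0$. The minimum principle now gives $h(t)\ge c\log\big|\frac{t+i}{t-i}\big|$ outside the disc $|t-i|\le\frac12$. Taking $t=iy$ with $y\to\infty$ in \eqref{capacity} yields $\xi\cdot N\xi\ge2c>0$, as claimed.

Take independent vectors $W\sim\mathcal N(0,I)$ and $Y\sim\mathcal N(0,N+N^\top)$, and put $X_0=B^\top W+Y$ and $X_1=X_0+W$. This Gaussian plan is nondegenerate. By \eqref{moments}, it has $\Sigma_t=F^\top F$ and $M_t=\dot F^\top F$, so $\dot F^\top=A_tF^\top$. Normalize the plan by the map $F(0)^{-\top}$. Then $T_t=F(0)^{-\top}F(t)^\top$. The branches of $F$ are the matrices $gF$ with $g\in\langle g_1,\dots,g_n\rangle$, so $G$ is this group, and the field is tame. Finally, $(\det F)^2$ vanishes only at the points $j\pm i$, with order $d_j$. The field is therefore simple when all $d_j=1$.
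\end{proof}

We can now list the symmetry groups. We use two known facts. First, a compact subgroup of $O(D)$ is the set of real points of its Zariski closure \cite{ov}. In particular, if $G$ is real, then $K$ is its ordinary closure. Second, an infinite irreducible subgroup of $O(d)$ generated by reflections is dense in $O(d)$ \cite{ep}.

\begin{theorem}[On the Classification of Symmetry Groups]\label{classification}
\leavevmode
\begin{enumerate}
\item[\rm(i)] The groups $K$ of simple fields are exactly the products $K_1\times\dots\times K_r$ acting on orthogonal decompositions $\R^D=E_1\oplus\dots\oplus E_r$, where each $K_l$ is $O(E_l)$ or an irreducible finite reflection group on $E_l$.
\item[\rm(ii)] A finite subgroup of $O(D)$ is the group $K$ of a tame field if and only if it has generators satisfying \eqref{direct}.
\item[\rm(iii)] For Lebesgue almost every $C$ with $\Sigma_0=I$, we have $K=O(D)$.
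\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $g=ue^H$ be one of the involutions generating $G$. Uniqueness of the polar decomposition of $g=g^{-1}$ gives $uH=-Hu$. Hence all matrices $ue^{zH}=e^{-zH/2}ue^{zH/2}$ are conjugate to $g$, and those in \eqref{polar} are real reflections. Let $K'$ be the closed subgroup generated by the reflections in $K$. Its Zariski closure contains every such $g$, so it is $\mathcal G$, and $K'=K$. A group generated by reflections with no fixed vector is a product of irreducible ones acting on orthogonal subspaces. Theorem~\ref{necessity} and \cite{ep} now give the stated form.

Conversely, an irreducible finite reflection group on $E_l$ is generated by the reflections in its simple roots, which form a basis of $E_l$ \cite[Chapter 1]{humphreys}. For $O(E_l)$ with $\dim E_l\ge2$, choose a basis of pairwise non-orthogonal vectors in which one angle is an irrational multiple of $\pi$. The corresponding reflections generate an infinite irreducible group, hence a dense one. Apply Theorem~\ref{realization} to the resulting $D$ reflections.

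(ii) Sufficiency follows from Theorem~\ref{realization}. Conversely, if $K$ is finite, then $G=\mathcal G=K$ is real. Conjugate loops then have equal monodromy, so $G$ is generated by the monodromies $g_j$ around the zeros $z_j$ in the upper half-plane. Let $T_*$ be the limit at $z_j$ of the corresponding branch. We have $T_*g_j=T_*$ and $T_*T_*^\top=\Sigma_{z_j}$. So $\rank(g_j-I)\le\dim\ker\Sigma_{z_j}$, which is at most the multiplicity of $z_j$. These multiplicities add up to $D$. The ranges of the $g_j-I$ span $\R^D$, because $K$ has no fixed vector. Hence their sum is direct.

(iii) Fix $k$. For a simple field, the formula $q=P(T_t^\top\xi)$ identifies the $K$-invariant forms $P$ of degree $k$ with the polynomial solutions of \eqref{transport} that are homogeneous of degree $k$ in $\xi$ and have degree at most $k$ in $t$. This was shown in the proofs of Theorems~\ref{necessity} and~\ref{sufficiency}. After multiplication by $\det\Sigma_t$, equation \eqref{transport} becomes a finite linear system whose coefficients are polynomials in $C$. By (i), some covariance $C_0$ gives a simple field with $K=O(D)$. Outside a proper algebraic subset, the field is simple and the rank of the system is at least its rank at $C_0$. Taking all $k$, we see that for almost every $C$ the only invariants of $K$ are the polynomials in $\xi\cdot\xi$. Among the groups in (i), only $O(D)$ has this property.
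\end{proof}

In the original coordinates, part (iii) says that almost every Gaussian field accepts only elliptical sources. Part (i) shows how varied the exceptions are. For instance, in dimension $8$ there is a Gaussian field for which $\mu*\nu_R$ is admissible for large $R$ exactly when $\mu$ is invariant under the Weyl group of $E_8$. In dimension $3$, the same holds with the symmetry group of the icosahedron.

\vspace{1mm}
\noindent\textbf{Conclusion.} A Gaussian velocity field never determines its source, but it always imposes a symmetry on it. For tame fields this symmetry is, up to isotropic noise, the only condition for the inverse FM problem to be solvable. We have not determined the least amount of noise needed. For fields that are not tame, our criterion is condition (c) of Theorem~\ref{sufficiency}, which we have not reduced to a symmetry. We also leave open when a non-affine FM field determines its source.

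\end{document}
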